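\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Expo}{\mathcal{E}(1)}
\newcommand{\ph}{\hat{p}^{n,k}}
\DeclareMathOperator{\Card}{Card}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for\\
Idealized Adaptive Multilevel Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Multilevel Splitting estimates a small probability with $n$ replicas,
the $k$ lowest of which are resampled at each iteration. Br\'ehier, Gouden\`ege
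and Tudela proved that, under exact resampling, the estimator is asymptotically
normal for each fixed $k$. Their proof rests on the asymptotic analysis of a
differential equation of order $k$.

We give an elementary, self-contained proof. Minus the logarithm of the
estimator lies between two rescaled Poisson variables, which have the same
Gaussian limit. The argument also covers $k=o(\sqrt n)$, and shows that the
error of the normal approximation is $O(k/\sqrt n)$.
\end{abstract}

\noindent\textbf{\textit{Subject Classifications:}} 65C05; 65C35; 60F05

\section{Introduction}

In molecular dynamics or in reliability, one often needs a probability
$p=\PP(X>a)$ so small that a direct simulation of the real random variable $X$
would almost never produce the event. Multilevel splitting, which goes back to
\cite{KH}, reaches the threshold $a$ through intermediate levels, each of which
is likely to be crossed once the previous one has been. Good levels depend on
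the unknown law of $X$. They are therefore computed from the simulation itself
in Adaptive Multilevel Splitting (AMS) \cite{CG07}, as they are in subset
simulation \cite{AB} and nested sampling \cite{Sk}.

We consider the AMS algorithm analyzed by Br\'ehier, Leli\`evre and Rousset
\cite{BLR}. It keeps $n$ replicas of $X$, and repeatedly redraws the $k$ lowest
ones above the $k$-th lowest value. The setting is called idealized because the
new values are exact samples from the conditional law of $X$. The resulting
estimator $\ph$ is shown in \cite{BLR} to be unbiased.

For $k=1$ the number of iterations has a Poisson law \cite{GHM} (see also
\cite{Wa}), and asymptotic normality follows at once. Central Limit Theorems are
also known for $k$ proportional to $n$ \cite{CG07,CG16,CGR}, and for $k=1$
outside the idealized setting \cite{CDGR}.

The subject of this paper is Theorem~\ref{th} below, due to Br\'ehier,
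Gouden\`ege and Tudela \cite{BGT}: for every fixed $k$, the law of
$\sqrt n(\ph-p)$ converges to $\mathcal N(0,-p^2\log p)$. Theirs is the only
proof for fixed $k>1$ that we know of. They derive an integral equation for the
characteristic function of $\log\ph$ and, using results of \cite{BLR}, turn it
into a linear differential equation of order $k$. They then estimate its
boundary data, expand its characteristic roots, solve a Vandermonde system, and
conclude by the delta-method.

We keep their first and last steps, the reduction to the exponential law and the
delta-method. Everything in between is replaced by the almost sure bounds
\begin{equation}\label{eq:intro}
\frac{N\bigl((n-k)|\log p|\bigr)}{n}\;\le\;-\log\ph\;\le\;
\frac{N\bigl(n|\log p|\bigr)}{n-k},
\end{equation}
where $N$ is a Poisson process of rate $1$. They hold because, when the replicas
are removed one at a time, the size of the population stays between $n-k$ and
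$n$. Thus a general $k$ needs no other limit theorem than $k=1$ does, namely the
normal approximation of the Poisson law. No result on AMS is used without proof.

Several ingredients are borrowed. The reduction to the exponential law is that
of \cite{GHM,BLR}. Lemma~\ref{lem:spacings} combines R\'enyi's representation of
exponential order statistics \cite{Re} with the conditional independence of the
replicas \cite[Proposition~3.2]{BLR}; one induction proves both. Treating a
batch as successive removals from a shrinking population is a known device in
nested sampling, see \cite[Section~4]{FHS} and \cite[Appendix~D.2]{YKH}. The
product in Lemma~\ref{lem:product} has the form of the Kaplan--Meier estimator
\cite{KM}, and a similar telescoping product appears in \cite{FHS}. Our
contribution is the comparison \eqref{eq:intro}, which we have not seen
elsewhere, and the proof it provides.

Section~\ref{sect:AMS} describes the algorithm and states the theorem, and
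Section~\ref{sect:proof} contains the whole proof. Section~\ref{sect:speed}
deduces a rate of convergence from the same bounds.

\section{The Adaptive Multilevel Splitting Algorithm}\label{sect:AMS}

\subsection{Setting}

We are given an almost surely positive random variable $X$, with distribution
function $F$, and a threshold $a>0$. We write $p=\PP(X>a)$, and $\Law(X|X>z)$
for the law of $X$ conditioned to exceed $z$.

\begin{assumption}\label{ass:cont}
The function $F$ is continuous, and $p>0$.
\end{assumption}

This is the hypothesis of \cite{BGT}, where the condition $p>0$ is implicit.
Neither a density nor strict monotonicity of $F$ is required.

\subsection{Algorithm}

Let $1\le k<n$ be integers. The state after $j$ iterations is a vector
$X^j=(X^j_1,\dots,X^j_n)$ of $n$ replicas, whose $l$-th smallest entry is
denoted by $X^j_{(l)}$.

\begin{algo}[Adaptive Multilevel Splitting]\label{algo}\leavevmode

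\noindent\textbf{Initialization:} Draw $X^0_1,\dots,X^0_n$ independently from
the law of $X$.

\noindent\textbf{Iterations:} For $j=1,2,\dots$, compute the level
$Z^j=X^{j-1}_{(k)}$.
\begin{itemize}
\item If $Z^j\ge a$, set $J=j-1$ and stop.
\item Otherwise, form $X^j$ by replacing the $k$ smallest entries of $X^{j-1}$
with $k$ new values. Given all earlier draws, these are independent with law
$\Law(X|X>Z^j)$.
\end{itemize}
\end{algo}

The proof will show that, almost surely, there are no ties and the algorithm
stops. Its output is
\begin{equation}\label{eq:estimator}
\ph=C\Bigl(1-\frac kn\Bigr)^{J},\qquad
C=\frac1n\Card\bigl\{i:\ X^J_i\ge a\bigr\}.
\end{equation}

\subsection{The Central Limit Theorem}

\begin{theorem}[\cite{BGT}, for fixed $k$]\label{th}
Let Assumption~\ref{ass:cont} hold. If $k$ is fixed, or more generally if
$k=k(n)=o(\sqrt n)$, then
\[
\sqrt n\,\bigl(\ph-p\bigr)\longrightarrow\mathcal N\bigl(0,-p^2\log p\bigr)
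\quad\text{in law as }n\to\infty.
\]
\end{theorem}

\begin{remark}
In \cite{BGT} the algorithm may start from any level $x\in[0,a]$, in which case
it estimates $\PP(X>a\,|\,X>x)$. This is covered by applying Theorem~\ref{th} to
the law $\Law(X|X>x)$.
\end{remark}

\section{Proof of the Central Limit Theorem}\label{sect:proof}

We first pass to the exponential law $\Expo$ of mean $1$. We then state the
Poisson bounds, deduce the theorem from them, and prove them with two lemmas.
If $p=1$, then $\ph=1$ almost surely and there is nothing to prove, so let
$p<1$.

\subsection{Reduction to the exponential law}

Put $\Lambda=-\log(1-F)$. Suppose that $\Lambda(z)<\infty$ and that $Y$ has law
$\Law(X|X>z)$. The distribution function $F_z$ of $Y$ is continuous, so $F_z(Y)$
is uniform on $(0,1)$, and
\[
\Lambda(Y)-\Lambda(z)=-\log\bigl(1-F_z(Y)\bigr)\quad\text{has law }\Expo.
\]
Hence, whenever the algorithm draws a value above a level $z$ (with $z=0$ at
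initialization), its image under $\Lambda$ is $\Lambda(z)$ plus an $\Expo$
variable independent of all earlier draws. In particular, these images are
almost surely finite, distinct, and different from $\Lambda(a)$. Being
nondecreasing, $\Lambda$ therefore preserves the order of the sampled values and
their position relative to the threshold. So the images form a run of
Algorithm~\ref{algo} for the law $\Expo$ and the threshold $\Lambda(a)=-\log p$,
with the same $J$ and $C$. We may thus work under the following assumption.

\begin{assumption}\label{ass:expo}
The law of $X$ is $\Expo$, so that $a=-\log p$.
\end{assumption}

\subsection{Proof in the exponential case}

It is convenient to let the iterations continue forever, $J$ being still the
first $j\ge0$ such that $Z^{j+1}\ge a$. This does not affect $\ph$.

\begin{proposition}[Poisson bounds]\label{prop}
Under Assumption~\ref{ass:expo}, for all $1\le k<n$ there is a Poisson process
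$N$ of rate $1$ such that, almost surely,
\begin{equation}\label{eq:bounds}
\frac{N\bigl((n-k)a\bigr)}{n}\;\le\;-\log\ph\;\le\;\frac{N(na)}{n-k}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th}]
Write $N(s)=s+\sqrt s\,G_s$. Since $N(s)$ is Poisson with mean $s$, the law of
$G_s$ tends to $\mathcal N(0,1)$ as $s\to\infty$. In terms of
$W_n=\sqrt{n/a}\,(-\log\ph-a)$, the bounds \eqref{eq:bounds} read
\begin{equation}\label{eq:W}
\sqrt{1-\frac kn}\;G_{(n-k)a}-k\sqrt{\frac an}\;\le\;W_n\;\le\;
\frac{n}{n-k}\Bigl(G_{na}+k\sqrt{\frac an}\Bigr).
\end{equation}
As $k/\sqrt n\to0$, both outer terms tend in law to $\mathcal N(0,1)$. So does
$W_n$, whose distribution function lies between theirs. By the delta-method,
\[
\sqrt n\,(\ph-p)=p\sqrt n\,\bigl(e^{-\sqrt{a/n}\,W_n}-1\bigr)
\longrightarrow\mathcal N(0,ap^2).\qedhere
\]
\end{proof}

To prove Proposition~\ref{prop}, we carry out each iteration by removing the $k$
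lowest replicas \emph{one at a time}, in increasing order, and adding the $k$
new ones after the last of these removals. Let $T_1<T_2<\cdots$ be the values
removed, with $T_0=0$, and let $r_m$ be the number of replicas present just
before the $m$-th removal. Explicitly,
\[
T_{jk+l}=X^j_{(l)},\qquad r_{jk+l}=n-l+1\qquad(j\ge0,\ 1\le l\le k).
\]
In particular $Z^j=T_{jk}$, and the $r_m$ are deterministic numbers with
\begin{equation}\label{eq:r}
n-k+1\le r_m\le n.
\end{equation}

\begin{lemma}[Spacings]\label{lem:spacings}
The variables $E_m=r_m(T_m-T_{m-1})$, $m\ge1$, are i.i.d.\ with law $\Expo$.
\end{lemma}

\begin{proof}
We use the lack of memory of the exponential law in the following form.
\begin{itemize}
\item[$(*)$] Let $\xi_1,\dots,\xi_r$ be i.i.d.\ $\Expo$, with minimum $\xi_I$.
Then $r\xi_I$ and the $r-1$ differences $\xi_i-\xi_I$, $i\ne I$, listed by
increasing $i$, are i.i.d.\ $\Expo$.
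\end{itemize}
Indeed, these $r$ new variables have the same sum as the $\xi_i$. For each of
the $r$ values of $I$, the change of variables is a linear bijection onto
$(0,\infty)^r$, and it turns $e^{-\sum\xi_i}\,d\xi$ into
$\frac1r e^{-\sum y_i}\,dy$. Adding the $r$ contributions gives $(*)$.

Just before the $m$-th removal, list the heights above $T_{m-1}$ of the $r_m$
replicas present, in the order in which they were drawn. We claim that these
heights and $E_1,\dots,E_{m-1}$ together form an i.i.d.\ $\Expo$ family. This is
true for $m=1$. Suppose it is true for $m$. The smallest height is
$T_m-T_{m-1}$, so by $(*)$ the variables $E_1,\dots,E_m$ and the heights above
$T_m$ of the $r_m-1$ survivors are i.i.d.\ $\Expo$. If $k$ divides $m$, then $k$
new replicas are added, and their heights above $T_m$ are i.i.d.\ $\Expo$ and
independent of all earlier draws. Otherwise none is added. In both cases the
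claim holds for $m+1$, and the lemma follows by induction.
\end{proof}

\begin{lemma}[Product formula]\label{lem:product}
Almost surely, $J$ and $K=\Card\{m\ge1:\ T_m<a\}$ are finite, and
\[
\ph=\prod_{m=1}^{K}\Bigl(1-\frac1{r_m}\Bigr).
\]
\end{lemma}

\begin{proof}
Finiteness holds because $T_m\ge(E_1+\dots+E_m)/n\to\infty$. Since
$T_{Jk}<a\le T_{(J+1)k}$, we have $K=Jk+L$, where $L<k$ is the number of entries
of $X^J$ below $a$. For $0\le l\le k$,
\[
\prod_{m=1}^{l}\Bigl(1-\frac1{r_m}\Bigr)
=\prod_{m=1}^{l}\frac{n-m}{n-m+1}=1-\frac ln .
\]
As $(r_m)$ has period $k$, the product up to $K$ equals $(1-k/n)^J(1-L/n)$,
which is \eqref{eq:estimator}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By Lemma~\ref{lem:spacings}, $N(s)=\Card\{m\ge1:\ E_1+\dots+E_m\le s\}$ is a
Poisson process of rate $1$. We use \eqref{eq:r} twice. First, it gives
$(n-k)T_m<E_1+\dots+E_m\le nT_m$, whence
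\[
N\bigl((n-k)a\bigr)\le K\le N(na).
\]
Second, together with Lemma~\ref{lem:product} and
$\frac1r\le-\log(1-\frac1r)\le\frac1{r-1}$, it gives
\[
\frac Kn\le-\log\ph\le\frac K{n-k}.
\]
These two displays yield \eqref{eq:bounds}.
\end{proof}

The proof of Theorem~\ref{th} is complete.

\section{Speed of convergence}\label{sect:speed}

The rate of convergence in Theorem~\ref{th} is left open in \cite{BGT}. Since
\eqref{eq:bounds} holds for all $n$ and $k$, it provides an upper bound. Let
$\Phi$ be the standard normal distribution function, and put
$d(V)=\sup_{t\in\R}|\PP(V\le t)-\Phi(t)|$ for a real random variable $V$.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass:cont} hold, with $p<1$. There is a constant $c$,
depending only on $p$, such that for all $1\le k<n$
\[
d\Bigl(\frac{\sqrt n\,(\ph-p)}{\sqrt{-p^2\log p}}\Bigr)\le\frac{c\,k}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
We work under Assumption~\ref{ass:expo}, and let $c$ change from line to line.
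We may suppose $k\le n/2$, since $d\le1$. By the Berry--Esseen theorem
\cite[Section~XVI.5]{Fe}, the standardized sum of $m$ i.i.d.\ variables with
variance $v$ and third absolute central moment $\rho$ satisfies
$d\le3\rho\,v^{-3/2}m^{-1/2}$. For $s\ge1$, $N(s)$ is a sum of
$\lfloor s\rfloor$ i.i.d.\ Poisson variables with mean in $[1,2]$. Hence
$d(G_s)\le c/\sqrt s$, and this is trivially true for $s<1$ as well.

Each outer term of \eqref{eq:W} has the form $\mu+\sigma G_s$, with $s\ge na/2$,
$\sigma\in[\frac12,2]$ and $|\mu|+|\sigma-1|\le ck/\sqrt n$. As $\Phi'(t)$ and
$t\Phi'(t)$ are bounded,
$d(\mu+\sigma G_s)\le d(G_s)+c(|\mu|+|\sigma-1|)$. Therefore
\[
d(-W_n)=d(W_n)\le ck/\sqrt n .
\]

The variable in the statement is $V=(e^{-\varepsilon W_n}-1)/\varepsilon$, where
$\varepsilon=\sqrt{a/n}$. Let $t_0=1/(2\varepsilon)$. For $|t|\le t_0$ we have
$\{V\le t\}=\{-W_n\le u\}$, where $u=\varepsilon^{-1}\log(1+\varepsilon t)$
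satisfies $|u-t|\le\varepsilon t^2\le|t|/2$. So
\[
|\PP(V\le t)-\Phi(t)|\le d(-W_n)+|\Phi(u)-\Phi(t)|
\le d(-W_n)+\varepsilon t^2e^{-t^2/8}\le ck/\sqrt n .
\]
For $|t|>t_0$, by monotonicity, the error is at most the larger of the errors at
$\pm t_0$, plus $\Phi(-t_0)\le2\varepsilon$.
\end{proof}

\begin{remark}
The same bounds apply to large deviations. For $\theta\in\R$, \eqref{eq:bounds}
places $\frac1n\log\EE\bigl[(\ph)^{n\theta}\bigr]$ between
\[
\Bigl(1-\frac kn\Bigr)a\,\bigl(e^{-\theta}-1\bigr)
\quad\text{and}\quad
a\,\bigl(e^{-\theta n/(n-k)}-1\bigr),\qquad a=-\log p .
\]
It thus converges to $a(e^{-\theta}-1)$ whenever $k=o(n)$. For fixed $k$, this
is the limit that Br\'ehier \cite[Proposition~4.2]{Br} obtains by the
differential equation method, and from which he deduces a Large Deviations
Principle for $\ph$.
\end{remark}

\end{document}
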